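# A short proof of second-order convergence for policy Newton with distortion riskmetrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the cubic-regularized policy Newton algorithm of Pachal, Maniyar and Prashanth, which maximizes a distortion riskmetric (DRM) of the return in a finite horizon Markov decision process. Their main theorem says that $\mathcal O(\epsilon^{-3.5})$ trajectories suffice to reach an $\epsilon$-second-order stationary point ($\epsilon$-SOSP). We give a short, self-contained proof for the same algorithm under the same assumptions. It uses no concentration inequality and no characterization of the global maximizers of the cubic model. The resulting bound has a smaller gradient constant, depends more mildly on the dimension, and holds for every $\epsilon>0$. Three constants in the original statement need correcting, and we show that these corrections cannot be omitted.

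## 1 Introduction

Reinforcement learning (RL) usually ranks policies by their mean return, which ignores the spread and the tails of the return distribution. Distortion riskmetrics [14] take these into account by passing tail probabilities through a function $h$ before integrating. The mean, the dual power measures and Gini deviation all arise in this way.

A DRM is generally not concave in the policy parameter, so a point with small gradient may be a saddle. Pachal, Maniyar and Prashanth [1] introduced the algorithm CRPN-DRM to avoid such points. Their main result [1, Theorem 2] is that it finds an $\epsilon$-SOSP. This paper gives a simpler proof of that result.

**Table 1.** Ingredients of the two proofs.

| | Proof in [1] | This paper |
|---|---|---|
| Smoothness | Term-by-term expansion | Lemma 1 |
| Gradient error | Imported from [2] | Lemma 1 and a count of index pairings |
| Hessian error | Further expansions; the Azuma–Hoeffding, Tropp and Rosenthal inequalities; interpolation between two moments | Lemma 1 and the same count |
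| Cubic step | Two lemmas imported from [3] | First-order condition and two trial steps |
| Dimension factor in the Hessian batch | $d^{2/3}(\log 2d)^{1/3}$ | $d^{1/2}$ |

**Our contributions.** First, we treat the DRM derivatives and their estimates as values of the same two Lipschitz maps. Smoothness and both error bounds then come from one calculation.

Second, we control all sampling errors, whether scalar, vector or matrix, by one elementary fourth-moment bound.

Third, we analyze the algorithm at a single random iteration. One cubic inequality in one real variable bounds both the step length and the model value. The step length controls the gradient, and the model value controls the curvature.

Finally, we correct a sign, a smoothness constant and an exponent in the statement in [1]; see Section 6. Appendices A and B contain the whole proof, which needs only calculus and the inequalities of Hölder and Minkowski.

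**Related work.** The DRM gradient formula and its estimator are due to Vijayan and Prashanth [2]. The Hessian formula, its estimator and the algorithm are due to [1]. We know of no proof of the DRM convergence theorem other than the one given there.

The analysis of cubic regularization goes back to Nesterov and Polyak [4], and we use their way of bounding the gradient at the new iterate. Stochastic versions appear in [5, 6], and the risk-neutral RL version in [3]. The most compact general treatment we know is that of Chayti, Doikov and Jaggi [7, 8]. It could replace the lemmas that [1] takes from [3], but the DRM-specific bounds would remain to be proved. It also relies on the semidefinite optimality condition of [4] and on matrix moment inequalities, both of which we avoid.

The individual devices used below are known. Comparison of the model with the zero step is used in [9, 10]. Comparison with a step along an extreme eigenvector is the eigenpoint idea from trust-region methods [11, 12]. Bounding an operator norm by the trace of a power is the classical moment method; see [13]. What we add is the observation that their crudest forms, together with Lemma 1, already give the full theorem.

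## 2 Problem formulation

Fix a Markov decision process with finitely many states and actions, horizon $T$, discount factor $\gamma\in(0,1)$, and rewards bounded in absolute value by $r_{\max}$. Actions are drawn from a policy $\pi_\theta$, where $\theta\in\mathbb R^d$. A trajectory $\omega$ has probability $P_\theta(\omega)$ and return

$$R(\omega)=\sum_{t=0}^{T-1}\gamma^t r(S_t,A_t,S_{t+1}),\qquad |R|\le M_r:=\frac{r_{\max}}{1-\gamma}.$$

Let $F_\theta(x)=P_\theta(R\le x)$. For $h:[0,1]\to\mathbb R$ with $h(0)=0$, the DRM of the return is

$$\rho_h(\theta)=\int_{-M_r}^{M_r}h(1-F_\theta(x))\,dx-M_rh(1).\tag{1}$$

The goal is to maximize $\rho_h$. We write $\rho^*=\sup_\theta\rho_h(\theta)$, which is finite for bounded $h$.

All integrals below are over $[-M_r,M_r]$. The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$.

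**Definition 1 ($\epsilon$-SOSP).** For a fixed constant $c>0$, a random parameter $\bar\theta$ is an $\epsilon$-SOSP if $\mathbb E\|\nabla\rho_h(\bar\theta)\|\le\epsilon$ and $\mathbb E\lambda_{\max}(\nabla^2\rho_h(\bar\theta))\le\sqrt{c\epsilon}$.

## 3 DRM policy Hessian and smoothness

We work under the assumptions of [1], writing $M_1,M_2,M_3$ for their $M_{h'},M_{h''},M_{h'''}$. The policy bounds hold for all $\theta$, $s$ and $a$.

- **(A1)** $\|\nabla\log\pi_\theta(a|s)\|\le M_d$.
- **(A2)** $\|\nabla^2\log\pi_\theta(a|s)\|\le M_h$.
- **(A3)** $|h'|\le M_1$, $|h''|\le M_2$ and $|h'''|\le M_3$ on $[0,1]$.
- **(A4)** The map $\theta\mapsto\nabla^2\log\pi_\theta(a|s)$ is $L_2$-Lipschitz.

For a trajectory, define

$$\Phi_\theta=\sum_{t=0}^{T-1}\nabla\log\pi_\theta(A_t|S_t),\qquad W_\theta=\nabla\Phi_\theta+\Phi_\theta\Phi_\theta^{\mathsf T}.$$

Then $\|\Phi_\theta\|\le B:=TM_d$ and $\|W_\theta\|\le\nu:=TM_h+B^2$. Hence the triple

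$$Z_\theta(x)=\mathbf 1\{R\le x\}\,(1,\Phi_\theta,W_\theta)$$

and its mean $J_\theta(x)=\mathbb E_\theta Z_\theta(x)$ both lie in

$$\mathcal K=\{(u,v,W):\ 0\le u\le1,\ \|v\|\le B,\ \|W\|\le\nu\}.$$

On $\mathcal K$ we define two maps:

$$\Gamma(u,v,W)=-h'(1-u)\,v,\qquad \Psi(u,v,W)=h''(1-u)\,vv^{\mathsf T}-h'(1-u)\,W.$$

They give a compact form to the formulas of [1, 2].

**Theorem 1 (DRM gradient and Hessian).** *Under (A1)–(A4), we have $J_\theta=(F_\theta,\nabla F_\theta,\nabla^2F_\theta)$ and*

$$\nabla\rho_h(\theta)=\int\Gamma(J_\theta(x))\,dx,\qquad \nabla^2\rho_h(\theta)=\int\Psi(J_\theta(x))\,dx.\tag{2}$$

*Proof.* See Appendix A.1. ∎

The next lemma is the only perturbation estimate involving $h$ that we need.

**Lemma 1.** *Under (A3), any $z=(u,v,W)$ and $\tilde z=(\tilde u,\tilde v,\tilde W)$ in $\mathcal K$ satisfy*

$$\begin{aligned}
\|\Gamma(z)-\Gamma(\tilde z)\|&\le M_2B\,|u-\tilde u|+M_1\|v-\tilde v\|,\\
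\|\Psi(z)-\Psi(\tilde z)\|&\le(M_3B^2+M_2\nu)\,|u-\tilde u|+2M_2B\,\|v-\tilde v\|+M_1\|W-\tilde W\|.
\end{aligned}$$

*Proof.* In each product, change one factor at a time. The function $h'$ is bounded by $M_1$ and is $M_2$-Lipschitz. The function $h''$ is bounded by $M_2$ and is $M_3$-Lipschitz. ∎

Applying Lemma 1 to the triples of two policies gives smoothness.

**Lemma 2 (Smoothness).** *Under (A1)–(A4), $\nabla^2\rho_h$ is Lipschitz with constant*

$$L_0=2M_r\left[M_3B^3+3M_2B\nu+M_1(TL_2+3B\nu)\right].$$

*Proof.* See Appendix A.2. ∎

## 4 DRM gradient and Hessian estimation

Draw two batches of trajectories under $\pi_\theta$, of sizes $m$ and $b$. Each batch is i.i.d., and the two may overlap. Form $\widehat J_\theta(x)\in\mathcal K$ by averaging the first two entries of $Z_\theta(x)$ over the first batch and the third entry over the second batch. The estimates in [1, Algorithm 1] are exactly

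$$\widehat\nabla\rho_h(\theta)=\int\Gamma(\widehat J_\theta(x))\,dx,\qquad \widehat\nabla^2\rho_h(\theta)=\int\Psi(\widehat J_\theta(x))\,dx.\tag{3}$$

## 5 The policy Newton algorithm

CRPN-DRM starts from a given $\theta_0$. In iteration $k=1,\dots,N$, it computes (3) at $\theta_{k-1}$ from fresh batches and sets $\theta_k=\theta_{k-1}+\xi_k$, where

$$\xi_k\in\operatorname*{arg\,max}_{\xi\in\mathbb R^d}\left\{\langle\widehat\nabla\rho_h(\theta_{k-1}),\xi\rangle+\frac12\langle\widehat\nabla^2\rho_h(\theta_{k-1})\xi,\xi\rangle-\frac\alpha6\|\xi\|^3\right\}.$$

Ties are broken by any measurable rule. The output $\bar\theta$ is one of $\theta_1,\dots,\theta_N$, with the index chosen uniformly and independently of the run.

## 6 Main results

Applying Lemma 1 to $J_\theta$ and $\widehat J_\theta$ gives the error bounds. Put

$$c_g=6M_rB(M_1+M_2),\qquad c_H=6M_r\left(M_3B^2+M_2\nu+2M_2B^2+d^{1/4}M_1\nu\right).$$

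**Lemma 3 (Estimation error).** *Under (A1)–(A4), for all $\theta$ and all $m,b\ge1$,*

$$\|\widehat\nabla\rho_h(\theta)-\nabla\rho_h(\theta)\|_{L^4}\le\frac{c_g}{\sqrt m},\qquad \|\widehat\nabla^2\rho_h(\theta)-\nabla^2\rho_h(\theta)\|_{L^4}\le\frac{c_H}{\sqrt{\min(m,b)}}.$$

*Proof.* See Appendix B.1. ∎

**Theorem 2 (Convergence to an $\epsilon$-SOSP).** *Assume (A1)–(A4). Let $L>0$ be any Lipschitz constant of $\nabla^2\rho_h$, for instance $L_0$, and let $\epsilon>0$. Run CRPN-DRM with $\alpha=3L$ and positive integers $N,m,b$ satisfying*

$$N\ge\frac{12\sqrt L\,(\rho^*-\rho_h(\theta_0))}{\epsilon^{3/2}},\qquad m\ge\frac{4c_g^2}{\epsilon^2},\qquad \min(m,b)\ge\frac{c_H^2}{L\epsilon}.\tag{4}$$

*Then*

$$\mathbb E\|\nabla\rho_h(\bar\theta)\|\le13\,\epsilon,\qquad \mathbb E\lambda_{\max}(\nabla^2\rho_h(\bar\theta))\le6\sqrt{L\epsilon}.$$

*Proof.* See Appendix B.2. ∎

Replacing $\epsilon$ by $\epsilon/13$ gives an $\epsilon$-SOSP from $Nm=\mathcal O(\epsilon^{-3.5})$ gradient trajectories and $Nb=\mathcal O(\epsilon^{-2.5})$ Hessian trajectories.

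To recover the form stated in [1], let $C(d)=4(1+2\log2d)$ and

$$\begin{aligned}
\kappa_1&=32M_r^2B^2(e^2M_1^2+M_2^2),\\
\kappa_2&=64M_r^2(3e^2M_2^2B^4+2M_3^2B^4+M_2^2\nu^2),& t_1&=32M_r^2M_1^2C(d)\nu^2,\\
\kappa_3&=4096M_r^4(9e^2M_2^4B^8+8M_3^4B^8+M_2^4\nu^4),& t_2&=1920M_r^4M_1^4d^2\nu^4.
\end{aligned}$$

Set $K=\sqrt[3]{2(\kappa_3+t_2)(\kappa_2+t_1)}$.

**Corollary 1 (Theorem 2 of [1]).** *Assume (A1)–(A4), and take $L$, $\alpha$ and $N$ as in Theorem 2. Let $m=\lceil25\kappa_1/(4\epsilon^2)\rceil$ and $b=\lceil9K/(L\epsilon)\rceil$, where $0<\epsilon\le25L\kappa_1/(36K)$. Then*

$$\max\left\{\sqrt{\mathbb E\|\nabla\rho_h(\bar\theta)\|},\ \frac5{6\sqrt L}\,\mathbb E\lambda_{\max}(\nabla^2\rho_h(\bar\theta))\right\}\le5\sqrt\epsilon.$$

*Proof.* See Appendix B.3. ∎

Apart from rounding, Corollary 1 differs from the printed statement in three places.

1. The formula for $N$ in [1] contains $\rho_h(\theta_0)-\rho^*$, which is never positive. We reverse the sign.
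2. In [1], $L$ is given the value $L_{\mathcal H}=2M_r[M_3B^3+3M_2B\nu+M_1(TL_2+2TM_dM_h)]$. Its derivation omits the dependence of $P_\theta$ on $\theta$, and it need not be a Lipschitz constant of the Hessian. Corollary 1 covers $L_{\mathcal H}$ whenever it is one.
3. In [1], the fourth-moment constants $\kappa_3$ and $t_2$ contain $M_r^2$ in place of $M_r^4$. For $M_r\le1$ the printed parameters still satisfy (4), so Theorem 2 covers them.

Appendix C shows that the statement is false if either the second or the third correction is dropped.

## 7 Conclusions

The convergence of CRPN-DRM to an $\epsilon$-SOSP follows from a Lipschitz bound for two explicit maps, a count of index pairings, and a cubic inequality in one variable. The argument never uses unbiasedness of the estimates (3) or independence between them, so the bias of the empirical distortion needs no separate treatment.

## Organization of the appendices

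Appendices A and B prove the results of Sections 3 and 6. Appendix C gives the two counterexamples and is not used in any proof.

## A Proofs of the claims in Section 3

### A.1 Proof of Theorem 1

Only the policy factors of $P_\theta(\omega)$ depend on $\theta$, so $\nabla P_\theta=P_\theta\Phi_\theta$ and $\nabla^2P_\theta=P_\theta W_\theta$. Summing over the finitely many trajectories with $R\le x$ gives the formula for $J_\theta$.

The integrands in (1)–(3) are constant between consecutive possible values of $R$, so these integrals are finite sums. The chain rule applied to (1) now gives (2). ∎

### A.2 Proof of Lemma 2

Let $\delta=\|\theta-\theta'\|$. Since $\|\nabla F_\theta\|\le B$ and $\|\nabla^2F_\theta\|\le\nu$, the first two entries of $J_\theta-J_{\theta'}$ have norms at most $B\delta$ and $\nu\delta$.

For the third entry, integrate $\sum_\omega\|\nabla P_\theta\|\le B$ along the segment from $\theta$ to $\theta'$ to get $\sum_\omega|P_\theta-P_{\theta'}|\le B\delta$. Also, (A4) and $\|\nabla\Phi_\theta\|\le TM_h\le\nu$ give $\|W_\theta-W_{\theta'}\|\le(TL_2+2B\nu)\delta$. Therefore

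$$\|\nabla^2F_\theta-\nabla^2F_{\theta'}\|\le\sum_\omega\Bigl(P_\theta\|W_\theta-W_{\theta'}\|+\nu\,|P_\theta-P_{\theta'}|\Bigr)\le(TL_2+3B\nu)\delta.$$

Inserting these three bounds into Lemma 1 and integrating over $x$ gives $L_0\delta$. ∎

## B Proofs of the claims in Section 6

### B.1 Proof of Lemma 3

**Lemma 4.** *Let $X_1,\dots,X_n$ be i.i.d. real matrices with $q$ columns and $\|X_i\|\le M$. Then*

$$\Bigl\|\frac1n\sum_{i=1}^nX_i-\mathbb EX_1\Bigr\|_{L^4}\le\frac{3q^{1/4}M}{\sqrt n}.$$

*Proof.* Put $Y_i=X_i-\mathbb EX_i$ and $S=\sum_iY_i$. Then

$$\|S\|^4\le\operatorname{tr}\bigl((S^{\mathsf T}S)^2\bigr)=\sum_{i,j,k,l}\operatorname{tr}\bigl(Y_i^{\mathsf T}Y_jY_k^{\mathsf T}Y_l\bigr).$$

A term in which some index occurs exactly once has mean zero. In every other term the indices are equal in pairs. There are at most $3n^2$ such terms, and each is at most $q(2M)^4$. Hence $\mathbb E\|S\|^4\le48qn^2M^4$, and $48\le3^4$. ∎

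Fix $x$ and apply Lemma 4 to the three entries of $Z_\theta(x)$, with $(q,M)$ equal to $(1,1)$, $(1,B)$ and $(d,\nu)$. The entries of $\widehat J_\theta(x)-J_\theta(x)$ then have $L^4$ norms at most

$$\frac3{\sqrt m},\qquad\frac{3B}{\sqrt m},\qquad\frac{3d^{1/4}\nu}{\sqrt b}.$$

Subtract (2) from (3), and apply Lemma 1 and the triangle inequality in $L^4$. This gives both bounds of Lemma 3. ∎

### B.2 Proof of Theorem 2

**Normalization.** Put $\eta=\sqrt{\epsilon/L}$, $y_k=\theta_k/\eta$ and $f(y)=\rho_h(\eta y)/(\epsilon\eta)$. This divides gradients by $\epsilon$ and Hessians by $\sqrt{L\epsilon}$, and we rescale the estimates in the same way. Now $\nabla^2f$ is $1$-Lipschitz and $\sup f-f(y_0)\le N/12$.

From here on, $k$ is the random index of the output. We must show that $\mathbb E\|\nabla f(y_k)\|\le13$ and $\mathbb E\lambda_{\max}(\nabla^2f(y_k))\le6$.

Let $g$ and $H$ be the rescaled estimates at $y_{k-1}$. The step $\xi=y_k-y_{k-1}$ maximizes

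$$Q(w)=\langle g,w\rangle+\tfrac12\langle Hw,w\rangle-\tfrac12\|w\|^3.$$

Write

$$\tau=\|\xi\|,\qquad\delta_g=\|g-\nabla f(y_{k-1})\|,\qquad\delta_H=\|H-\nabla^2f(y_{k-1})\|.$$

Conditioning on $k$ and $y_{k-1}$, Lemma 3 and (4) give $\|\delta_g\|_{L^4}\le\frac12$ and $\|\delta_H\|_{L^4}\le1$.

We have $Q(\xi)\ge Q(0)=0$. As $g$ and $H$ are bounded, this implies that $\tau$ is bounded, so $\sigma=\|\tau\|_{L^3}$ is finite.

**Step length and model value.** Taylor's formula for $f$ has remainder at most $\tau^3/6$, so

$$f(y_k)-f(y_{k-1})\ge Q(\xi)+\tfrac13\tau^3-\delta_g\tau-\tfrac12\delta_H\tau^2.$$

Since $k$ is uniform, the mean of the left side telescopes to $\mathbb E[f(y_N)-f(y_0)]/N\le\frac1{12}$. Hölder's inequality gives $\mathbb E[\delta_g\tau]\le\sigma/2$ and $\mathbb E[\delta_H\tau^2]\le\sigma^2$. Thus

$$0\le\mathbb EQ(\xi)\le\frac1{12}+\frac\sigma2+\frac{\sigma^2}2-\frac{\sigma^3}3.$$

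On $[0,\infty)$ this cubic has its maximum $(5+3\sqrt3)/12<7/8$ at $\sigma=(1+\sqrt3)/2$. It decreases after that point and equals $-11/192$ at $\sigma=9/4$. Therefore

$$\sigma\le\tfrac94,\qquad\mathbb EQ(\xi)\le\tfrac78.\tag{5}$$

**Gradient.** The condition $\nabla Q(\xi)=0$ reads $g+H\xi=\frac32\tau\xi$. Taylor's formula for $\nabla f$ has remainder at most $\tau^2/2$, so

$$\|\nabla f(y_k)\|\le2\tau^2+\delta_g+\delta_H\tau.$$

By Hölder's inequality and (5), the mean of the right side is at most $2\sigma^2+\frac12+\sigma<13$.

**Curvature.** Let $w$ be a unit eigenvector for $\lambda_{\max}(H)$, with its sign chosen so that $\langle g,w\rangle\ge0$. Then $Q(\xi)\ge Q(w)\ge\frac12(\lambda_{\max}(H)-1)$. Since $\|\nabla^2f(y_k)-H\|\le\tau+\delta_H$, we obtain

$$\lambda_{\max}(\nabla^2f(y_k))\le1+2Q(\xi)+\tau+\delta_H.$$

By (5), the mean of the right side is at most $1+\frac74+\frac94+1=6$. ∎

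### B.3 Proof of Corollary 1

It suffices to check (4). The restriction on $\epsilon$ gives $m\ge b$. By Cauchy–Schwarz, $(M_1+M_2)^2\le(1+e^{-2})(e^2M_1^2+M_2^2)$. Since $144(1+e^{-2})<200$, we get $4c_g^2\le25\kappa_1/4$.

Let $D$ be the largest of

$$M_rM_3B^2,\qquad M_rM_2\nu,\qquad 2M_rM_2B^2,\qquad d^{1/4}M_rM_1\nu,$$

so that $c_H\le24D$. If $D$ is one of the first three, then $\kappa_2\ge64D^2$ and $\kappa_3\ge4096D^4$. If it is the last, then $C(d)\ge4$ gives $2t_1t_2\ge256\cdot1920\,D^6$. In both cases $K^3\ge2^{18}D^6$, and hence $9K\ge576D^2\ge c_H^2$. ∎

## C Counterexamples for the uncorrected constants

Both examples have $d=1$ and $h(t)=t$, and use the corrected sign in $N$. In each, $\mathbb E|\rho_h'(\bar\theta)|$ stays bounded away from zero as $\epsilon\to0$. This contradicts the claimed bound $25\epsilon$.

### C.1 The choice $L=L_{\mathcal H}$

Choose a finite sum $\phi(z)=\sum_jc_j\cos jz$ with $\phi'(1)=-2$, $\phi''(1)=-1$ and $\phi'''(1)=0$. A cubic polynomial in $\cos z$ will do, because $\sin1\ne0$. Set $\psi(z)=\sum_jc_je^{j^2/2}\cos jz$.

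Take $T=2n$, $\gamma^n=\frac12$, actions $\pm1$ and $\pi_\theta(a)=e^{a\theta}/(2\cosh\theta)$. The state records the time and the sum $X$ of the actions taken during the first $n$ steps. These steps pay nothing, and each later step pays $4(1-\gamma)\psi(X/\sqrt n)$. Then $R=\psi(X/\sqrt n)$, and we may take $M_r=4\sup|\psi|$.

The assumptions hold with $M_d=2$, $M_h=L_2=M_1=1$ and $M_2=M_3=T^{-3}$, so $L_{\mathcal H}=\mathcal O(n)$. In the variable $z=\sqrt n\,\theta$, the coefficient of the cubic penalty is therefore $\mathcal O(n^{-1/2})$. Moreover,

$$\mathbb E_\theta\, e^{\mathrm ijX/\sqrt n}=\left(\frac{\cosh((z+\mathrm ij)/\sqrt n)}{\cosh(z/\sqrt n)}\right)^n\longrightarrow e^{\mathrm ijz-j^2/2},$$

and the convergence is locally uniform for complex $z$. So $\rho_h(z/\sqrt n)$ converges to $\phi(z)$ locally uniformly, together with its derivatives.

The Newton map $z\mapsto z-\phi'(z)/\phi''(z)$ exchanges $1$ and $-1$, and has derivative zero at both points. It therefore maps a small compact neighborhood $I$ of $\{-1,1\}$ into the interior of $I$. We may assume $|\phi'|\ge1$ and $\phi''\le-\frac12$ on $I$.

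The maximizer of $gw+\frac12Hw^2-\beta|w|^3$ is continuous in $(g,H,\beta)$ for $H<0$ and $\beta\ge0$. Hence we can fix a large $n$ and a $\delta>0$ with two properties:

- $|\rho_h'|$ is bounded away from zero for $z\in I$;
- every step from $I$ with both estimation errors at most $\delta$ ends in $I$.

Start at $z=1$. By Lemma 3 and Markov's inequality, the probability that any error exceeds $\delta$ is $\mathcal O(N/b^2)=\mathcal O(\sqrt\epsilon)$. So all iterates remain in $I$ with probability tending to one.

### C.2 The factor $M_r^2$ in $\kappa_3$ and $t_2$

Multiply the rewards, $L$ and $\epsilon$ by a common factor $c$. This leaves $N$, $m$, the update rule and the conclusion unchanged, but it multiplies the printed value of $b$ by $c^{-2/3}$. The printed statement would therefore imply its conclusion with $b=1$, for all small $\epsilon$.

Take $T=1$, $\gamma=\frac12$, actions $0$ and $1$, reward equal to the action, and $\pi_\theta(1)=(2+\cos\theta)/4$. Then $M_r=2$ and $\rho_h(\theta)=(2+\cos\theta)/4$. Let $L$ be any Lipschitz constant of $\rho_h''$, so that $L\ge\frac14$, and start at $\theta_0=\pi$.

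With $b=1$ and sampled action $A$, the Hessian estimate is

$$H=(A-2)\,\frac{\partial_\theta^2\pi_\theta(A)}{\pi_\theta(A)}.$$

The stationary points form the set $\pi\mathbb Z$. At each of them, the action of probability $\frac34$ gives $H\in\{\frac13,\frac23\}$. With a zero gradient estimate, the step then has length $2H/(3L)\in(0,\pi)$.

The gradient error tends to zero in probability as $\epsilon\to0$. By continuity, there is a $\delta>0$ such that, for all small $\epsilon$, an iterate within $\delta$ of $\pi\mathbb Z$ is followed with probability at least $\frac12$ by one that is not.

Let $p_k$ be the probability that $\theta_k$ is farther than $\delta$ from $\pi\mathbb Z$. Then $p_{k+1}\ge(1-p_k)/2$, so $p_k+p_{k+1}\ge\frac12$. For $N\ge2$ the average of $p_1,\dots,p_N$ is at least $\frac16$, and hence $\mathbb E|\rho_h'(\bar\theta)|\ge(\sin\delta)/24$.
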